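\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\cube}{\{-1,1\}^d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs for Mastermind with Multiple Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set $H$ of $n$ points is hidden in the $d$-dimensional hypercube, and an oracle answers each query with a nearest point of $H$. Prabhu and Woodruff proved that $H$ can be learned in two rounds with $2^{O(\sqrt{d\log d\log n})}$ queries. We give a short proof of this theorem, valid for every $n\ge2$. It consists of one exponential moment computation and the Cauchy--Schwarz inequality. We also reprove their lower bound for $r$-round algorithms without recursion, and improve it from $\exp(\Omega(d^{1/3^{r-1}}))$ to $\exp(\Omega(d^{1/(2^r-1)}))$. As a by-product of the first proof, we learn $H$ with $\poly(n,\log d)$ queries in $\lceil\log_2 d\rceil$ rounds.
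\end{abstract}

\section{Introduction}

In the game of Mastermind, a codebreaker identifies a secret string from the feedback given to a sequence of guesses. Knuth \cite{Knu77} solved the commercial version, and Chv\'atal \cite{Chv83} studied the game with arbitrarily many positions and colors. When these two numbers are equal, Doerr et al.\ \cite{DDST16} improved on Chv\'atal's bound, and Martinsson and Su \cite{MS24} finally showed that linearly many guesses suffice.

\subsection{Mastermind With Multiple Secrets}

Prabhu and Woodruff \cite{PW24} proposed a version with many secrets, in which each guess reveals the secret closest to it. We write their problem with signs in place of bits.

\begin{problem}\label{prob}
An unknown set $H\subseteq\cube$ has $n$ elements. On a query $y\in\cube$, the oracle returns a point of $H$ at minimum Hamming distance from $y$. The codebreaker must output $H$.
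\end{problem}

\begin{definition}[$r$-Round Algorithm]
An $r$-round algorithm submits $r$ batches of queries. Each batch may depend on the algorithm's random coins and on the answers to earlier batches.
\end{definition}

The main theorem of \cite{PW24} (their Theorem~3.1) says that, for $n\le 2^{o(d/\log d)}$, two rounds and $2^{O(\sqrt{d\log d\log n})}$ queries suffice. Its companion (their Theorem~3.8) says that, for $r=O(\log\log d)$, an $r$-round algorithm needs $\exp(\Omega(d^{1/3^{r-1}}))$ queries, even if $n=O(d^3)$.

\subsection{Motivation}

The two-round algorithm is easy to state: ask random queries, then search exhaustively near the answers. The difficulty is to show that every secret lies near some answer. We know of two proofs, in \cite[Section~3.1]{PW24} and \cite[Lemma~2.2]{BRS26}, and they take the same route. They select the query closest to a given secret and bound its distance by binomial anti-concentration. They then condition on that distance and apply a hypergeometric tail bound to each competing secret. None of these steps turns out to be needed.

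\subsection{Our Contributions}

We prove the two-round theorem in Section~\ref{sec:upper} by studying a single uniform query $y$. If a distant secret $z$ is at least as close to $y$ as $x$ is, then $\ip{x}{y}\le\ip{\frac{x+z}{2}}{y}$. The midpoint $\frac{x+z}2$ has many zero coordinates, so such queries contribute little to $\E\,e^{\lambda\ip{x}{y}}$. The other queries must supply the rest of this expectation, and by Cauchy--Schwarz they cannot be too rare. The argument uses no tail estimate, no conditioning and no upper bound on $n$.

In Section~\ref{sec:lower} we prove the lower bound from one explicit family of hidden sets, each of size at most $d$. The two proofs are independent and self-contained.

Section~\ref{sec:poly} is an application, and neither proof depends on it. There we reuse the moment computation to learn $H$ with polynomially many queries, which answers a question of \cite{PW24}.

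\subsection{Related Work}

The two-round algorithm is that of \cite{PW24}, and only its analysis is new. The tools in that analysis are classical. The midpoint step is the Bhattacharyya bound for maximum-likelihood decoding on the binary symmetric channel (see \cite{VO79}). Bounding a probability from below by exponential reweighting goes back to Cram\'er (see \cite{DZ98}).

Our lower bound keeps the central idea of \cite[Lemma~3.12]{PW24}, which is to shield part of $H$ by flipping disjoint blocks of a random point. We dispense with their separate one-round construction, their recursion on hard distributions and their union bound over a subcube.

The closest later work is by Black, Roy and Soriano \cite{BRS26}. They refine a net for $H$ by sampling around points already found, and obtain $(nd)^{O(d^{1/r}\log d)}$ queries in $r$ rounds, hence $(nd)^{O(\log d)}$ queries in $O(\log d)$ rounds. Section~\ref{sec:poly} follows their scheme. Their analysis stops at radius about $\log(nd)$ and finishes by exhaustive search, whereas our estimate holds at every radius. Black and So \cite{BS26} study the problem in general normed spaces.

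\section{Preliminaries}

\subsection{Notation}

Throughout, $d,n\ge2$ and $\log$ has base $2$. We write $\dist$ for Hamming distance and $\one_A$ for the indicator of $y\in A$. On the cube, $\ip{x}{y}=d-2\dist(x,y)$, so a nearest point is one of largest inner product.

As in \cite{PW24}, the algorithms are given $n$. They work however the oracle breaks ties. The lower bound holds for any tie-breaking rule that depends only on the query and its set of nearest points, such as the lexicographic rule.

\subsection{Two Elementary Facts}

The first fact, which is immediate from independence, is all that the upper bound needs.

\begin{fact}\label{fact:mgf}
If $y$ is uniform on $\cube$ and $v\in\mathbb{R}^d$, then $\E\,e^{\ip{v}{y}}=\prod_{i=1}^d\cosh v_i$.
\end{fact}

The second fact is used only for the lower bound.

\begin{fact}\label{fact:signs}
If $t$ is a positive integer and $S$ is a sum of $16t^2$ independent uniform signs, then $\Pr[S>t]\ge1/4$.
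\end{fact}

\begin{proof}
Since $\binom{2k}{k}4^{-k}\le 1/\sqrt{2k}$, each value of $S$ has probability at most $1/(4t)$. As $S$ is even, it takes at most $t+1\le2t$ values in $[-t,t]$. Hence $\Pr[|S|>t]\ge1/2$, and $S$ is symmetric.
\end{proof}

\section{Results for Problem~\ref{prob}}

\subsection{The 2-Round Algorithm}\label{sec:upper}

\paragraph{Overview of Algorithm~\ref{alg:two}.}
The first round is meant to return a point within distance $\rho$ of every secret, and the second round searches the balls of radius $\rho$ around the answers. To balance the two costs, we set
\[
L=\sqrt{d\cdot\log d\cdot\log(2n)}\quad\text{and}\quad \rho=\frac{L}{\log d},
\qquad\text{so that}\qquad (2n)^{d/\rho}=d^{\rho}=2^L.
\]

\begin{algorithm}[ht]
\caption{The Two-Round Algorithm of Prabhu and Woodruff}\label{alg:two}
\begin{algorithmic}[1]
\STATE Ask $t=\lceil4^{L+1}\ln(3n)\rceil$ independent uniform queries. Let $Z$ be the set of answers.
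\STATE Ask every point within distance $\rho$ of $Z$.
\STATE Output all answers received.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every hidden set $H$ of size $n$, Algorithm~\ref{alg:two} outputs $H$ with probability at least $2/3$ and makes $2^{O(\sqrt{d\log d\log n})}$ queries.
\end{theorem}

The theorem rests on the following lemma.

\begin{lemma}\label{lem:main}
Fix $x\in H$ and any real $\rho>0$. Let $A$ be the set of queries whose nearest points in $H$ all lie at distance less than $\rho$ from $x$. Then a uniform query $y$ satisfies
\[
\Pr[y\in A]\ \ge\ \tfrac14\,(2n)^{-2d/\rho}.
\]
\end{lemma}

\begin{proof}
Let $c=(2n)^{1/\rho}$ and choose $\lambda>0$ with $\cosh\lambda=c$. If $y\notin A$, then some $z\in H$ with $\dist(x,z)\ge\rho$ has $\ip{z}{y}\ge\ip{x}{y}$, and so $\ip{x}{y}\le\ip{\frac{x+z}2}{y}$. The vector $\frac{x+z}2$ has at least $\rho$ zero entries, and its other entries are $\pm1$. By Fact~\ref{fact:mgf},
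\begin{equation}\label{eq:half}
\E\big[\one_A\,e^{\lambda\ip{x}{y}}\big]
\ \ge\ \E\,e^{\lambda\ip{x}{y}}-\sum_{\substack{z\in H\\ \dist(x,z)\ge\rho}}\E\,e^{\lambda\ip{\frac{x+z}2}{y}}
\ \ge\ c^d-n\,c^{d-\rho}\ =\ \frac{c^d}{2}.
\end{equation}
Now square, and apply Cauchy--Schwarz together with $\cosh2\lambda=2c^2-1\le c^4$:
\[
\frac{c^{2d}}4\ \le\ \Pr[y\in A]\cdot\E\,e^{2\lambda\ip{x}{y}}\ \le\ \Pr[y\in A]\cdot c^{4d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $x\in H$. By Lemma~\ref{lem:main}, each first-round query lies in $A$ with probability at least $4^{-(L+1)}$, so all $t$ of them miss $A$ with probability at most $1/(3n)$. Thus, with probability at least $2/3$, every $x\in H$ is within distance $\rho$ of $Z$. Every secret is then queried in the second round and is returned as its own nearest point.

The second round searches at most $n$ balls, each of size at most $(d+1)^\rho\le d^{2\rho}=4^L$. Since $n\le2^d$, we have $\log n\le L$. The total number of queries is therefore at most $t+n4^L=O(8^L)$.
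\end{proof}

\begin{remark}
The same bound holds for a deterministic algorithm. There are at most $2^{dn}$ pairs $(H,x)$ with $x\in H$. If we take $t=\lceil4^{L+1}dn\rceil=2^{O(L)}$, each pair fails with probability at most $e^{-dn}$. Hence some fixed first round works for every $H$.
\end{remark}

\subsection{The Lower Bound for \texorpdfstring{$r$}{r}-Round Algorithms}\label{sec:lower}

Since $2^r-1\le3^{r-1}$, the next theorem contains the lower bound of \cite{PW24}.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $r\ge1$. An $r$-round randomized algorithm for Problem~\ref{prob} with success probability at least $2/3$ makes $\exp(\Omega(d^{1/(2^r-1)}))$ queries in the worst case, even if it is told $n$ and promised that $n\le d$. The implied constant is absolute.
\end{theorem}

We hide one random point $x$ behind $r$ levels of blockers. Each round uncovers at most one more level, and no blocker reveals the last coordinate of $x$.

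\paragraph{The hard instance.}
Let $m=\lfloor d^{1/(2^r-1)}/17\rfloor$, and assume for now that $m\ge1$. Put $t_0=d$ and $t_j=(17m)^{2^{r-j}-1}$ for $1\le j\le r$. Then $t_r=1$ and $t_{j-1}\ge17m\,t_j^2$. The intervals
\[
I_j=\{d-t_{j-1}+1,\dots,d-t_j\},\qquad 1\le j\le r,
\]
partition the first $d-1$ coordinates, and $|I_j|\ge16m\,t_j^2$. Inside each $I_j$, fix $m$ disjoint \emph{blocks} of size $16t_j^2$.

Given $x\in\cube$ and a block $B\subseteq I_j$, form the \emph{level-$j$ blocker} $x^B$ from $x$ by negating the coordinates in $B$ and setting the last $t_j$ coordinates to $1$. Let $H_j(x)$ be the set of blockers of level at most $j$, and let
\[
H(x)=H_r(x)\cup\{x\}.
\]
The first coordinate where $x^B$ differs from $x$ is $\min B$, so $|H(x)|=rm+1\le d$. Note that $H_j(x)$ depends only on the coordinates of $x$ in $I_1\cup\dots\cup I_j$.

\begin{lemma}\label{lem:block}
Fix a query $y$, a level $j$, and the coordinates of $x$ in $I_1\cup\dots\cup I_{j-1}$. Choose the other coordinates of $x$ uniformly. With probability at least $1-(3/4)^m$, every point of $H(x)$ nearest to $y$ belongs to $H_j(x)$.
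\end{lemma}

\begin{proof}
For each block $B\subseteq I_j$, let $S_B=-\sum_{i\in B}x_iy_i$. These $m$ sums are independent. By Fact~\ref{fact:signs}, with probability at least $1-(3/4)^m$ one of them satisfies $S_B>t_j$. Every $h\in H(x)\setminus H_j(x)$ agrees with $x$ outside the last $t_j$ coordinates. For this block $B$ we therefore have
\[
\ip{x^B}{y}-\ip{h}{y}\ \ge\ 2S_B-2t_j\ >\ 0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the algorithm makes at most $q$ queries. By cutting it off, we may assume that it respects this budget whatever answers it receives. Draw $x$ uniformly. By averaging, we can fix the coins so that the algorithm outputs $H(x)$ with probability at least $2/3$ over $x$.

Consider a \emph{mock run} in which the queries of round $j$ are answered from $H_j(x)$ instead of $H(x)$. Its round-$j$ queries depend only on the coordinates of $x$ in $I_1\cup\dots\cup I_{j-1}$, so Lemma~\ref{lem:block} applies to each of them. By a union bound, except with probability $q(3/4)^m$, every mock answer equals the true answer and the two runs coincide.

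Negating $x_d$ changes $H(x)$ but does not change the mock run. So the mock run outputs $H(x)$ with probability at most $1/2$. It follows that
\[
\tfrac23\le\tfrac12+q\,(3/4)^m,\qquad\text{that is,}\qquad q\ge\tfrac16\,(4/3)^m.
\]
This proves the theorem when $m$ exceeds an absolute constant. For smaller $m$, including $m=0$, it suffices to show that $q\ge2$. This holds already for $n=2$: with the coins fixed, one query can identify at most $2^d<\frac23\binom{2^d}{2}$ two-point sets.
\end{proof}

\section{A Polynomial-Query Algorithm for Problem~\ref{prob}}\label{sec:poly}

Inequality \eqref{eq:half} also applies to queries drawn near a known point. Given $u\in\cube$ and $\rho>0$, let $c=\cosh\lambda=(2n)^{1/\rho}$ as before. Let $\mu_{u,\rho}$ be the distribution on $\cube$ in which each coordinate independently agrees with $u$ with probability $e^\lambda/(2c)$. Its density with respect to the uniform distribution is $c^{-d}e^{\lambda\ip{u}{y}}$.

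\paragraph{Overview of Algorithm~\ref{alg:poly}.}
As in \cite{BRS26}, each round samples around the previous answers. This reduces our bound on the distance from each secret to the nearest answer by a factor $K=d^{1/r}$. After $r$ rounds that distance is below $1$.

\begin{algorithm}[ht]
\caption{An $r$-Round Algorithm}\label{alg:poly}
\begin{algorithmic}[1]
\STATE Set $K=d^{1/r}$, $\rho_j=d/K^j$ and $t=\lceil4(2n)^{8K}\ln(3nr)\rceil$. Let $Z_0=\{(1,\dots,1)\}$.
\FOR{$j=1,\dots,r$}
\STATE For each $u\in Z_{j-1}$, ask $t$ independent queries from $\mu_{u,\rho_j}$. Let $Z_j$ be the set of all answers in this round.
\ENDFOR
\STATE Output $Z_r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Algorithm~\ref{alg:poly} outputs $H$ with probability at least $2/3$ and makes $O\big(rn\,(2n)^{8d^{1/r}}\log(nr)\big)$ queries. For $r=\lceil\log d\rceil$, this is $O(n^{17}\log d\cdot\log(n\log d))$.
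\end{theorem}

\begin{lemma}\label{lem:local}
Let $x$, $\rho$ and $A$ be as in Lemma~\ref{lem:main}. Then $\mu_{u,\rho}(A)\ge\frac14(2n)^{-8\dist(u,x)/\rho}$ for every $u\in\cube$.
\end{lemma}

\begin{proof}
The vector $2x-u$ has $\dist(u,x)$ entries $\pm3$, and its other entries are $\pm1$. By Bernoulli's inequality, $\cosh3\lambda=c\,(4c^2-3)\le c\cdot c^8$. With $y$ uniform, \eqref{eq:half}, Cauchy--Schwarz and Fact~\ref{fact:mgf} give
\[
\frac{c^{2d}}4\ \le\ \E\big[\one_A\,e^{\lambda\ip{u}{y}}\big]\cdot\E\,e^{\lambda\ip{2x-u}{y}}\ \le\ c^d\mu_{u,\rho}(A)\cdot c^{d+8\dist(u,x)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Suppose every secret is within distance $\rho_{j-1}$ of $Z_{j-1}$, as is the case for $j=1$. Fix $x\in H$ and take $u\in Z_{j-1}$ with $\dist(u,x)\le\rho_{j-1}=K\rho_j$. By Lemma~\ref{lem:local}, each query drawn from $\mu_{u,\rho_j}$ returns a point at distance less than $\rho_j$ from $x$ with probability at least $\frac14(2n)^{-8K}$. All $t$ of them fail with probability at most $1/(3nr)$.

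Now take a union bound over the secrets and the rounds. With probability at least $2/3$, every secret is at distance less than $\rho_r=1$ from $Z_r\subseteq H$, and so $Z_r=H$. Since $|Z_j|\le n$, there are at most $rnt$ queries. Finally, $K\le2$ when $r=\lceil\log d\rceil$.
\end{proof}

\section{Conclusions and Open Problems}

The two-round theorem follows from comparing the exponential moment of a secret with those of its midpoints with distant secrets. The same comparison gives a polynomial number of queries in logarithmically many rounds.

Two questions are left open here. The first is the exact trade-off between rounds and queries, on which Theorems~\ref{thm:lower} and~\ref{thm:poly} do not meet. The second is the correct dependence on $n$ when adaptivity is unlimited. We have not optimized the exponent $17$, and the best lower bound we know of is the $\Omega(n\log n)$ bound of \cite{BRS26}.

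\end{document}
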